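\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dbeta}{\mathrm{Beta}}
\newcommand{\dbin}{\mathrm{Bin}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\dunif}{\mathbb{U}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\tx}{\tilde x}
\newcommand{\bp}{\bar\Phi}

\title{Symmetric bootstrap $t$ intervals for the mean that are conservative
when $n$ is large compared to the kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
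\begin{document}
\maketitle

\begin{abstract}
This article asks whether the weights in a bootstrap $t$ can be chosen so
that the interval for a mean provably does not under-cover.
For the symmetric two-sided interval they can, once the sample size $n$ passes a threshold.
With double-or-nothing weights, and under a uniform Cram\'er condition,
the nominal 95\% interval has at least 95\% coverage whenever $n\ge Cm_4$,
where $m_4$ is the standardized fourth moment.
With a fixed number of resamples, and beta weights close enough to double-or-nothing,
the same guarantee holds with no Cram\'er condition, so it includes discrete data.
In both cases a finite variance is enough to make the interval conservative for all large $n$.
The intervals use neither a moment bound nor an inflated level.
The constant $C$ is not explicit.
The results come from a formula for the coverage error that needs only two moments
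and depends on the whole distribution of the weights.
For the equal-tailed 95\% bootstrap $t$ with many resamples, no IID nonnegative
weights of mean and variance one give a guarantee of the form $n\ge Cm_4$.
\end{abstract}

\section{Introduction}

The subject of this article is the sign of the coverage error of bootstrap
confidence intervals for a mean. Classical theory is mainly about its size.
Given enough moments and a Cram\'er condition, the error is $O(1/n)$ for the
equal-tailed bootstrap $t$ \citep{hall:1988a} and $O(1/n^2)$ for the symmetric
one \citep{hall:1988b}. Neither rate tells us that a 95\% interval
covers at least 95\% of the time, however large $n$ is.

\cite{owen:2025} treats the distribution of the resampling weights in the
bootstrap $t$ as something to design. He introduces a family of beta weights
with a parameter $a\in(0,1)$. The choice $a=1/2$ is second order accurate, and
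the limit $a\to0$ gives double-or-nothing weights, equal to $0$ or $2$.
In his simulations coverage generally rises as $a$ falls. The double-or-nothing
intervals tend to over-cover even for $t_{(4)}$ and lognormal data, two cases
where the classical coverage formulas are inapplicable or badly inaccurate.
That raises a question. Is there a weight distribution whose coverage errors
are on the safe side for all data distributions?

Some restriction is needed. If the data are Bernoulli with a small success
probability $p$, then the standardized fourth moment $m_4$ is about $1/p$.
Until $n$ is about $3m_4$, the sample is all zeros more than 5\% of the time,
and then the bootstrap interval is a single wrong point.
In terms of $m_4$, the most that we can hope for is
a guarantee for $n\ge Cm_4$.

We show that two-sided 95\% intervals can have that guarantee if they are
symmetric, that is, based on the distribution of $|t^*|$.
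Double-or-nothing weights provide it over any class of distributions with a
uniform Cram\'er condition (Theorem~\ref{thm:don}). That includes the ideal bootstrap
with infinitely many resamples, whose length is then $1+O_p(1/n)$ times that of
Student's interval when $m_4<\infty$.
With a fixed number of resamples, beta weights with small enough $a$ provide the
guarantee with no smoothness condition (Theorem~\ref{thm:beta}).
Both results extend to distributions having only a finite variance, with a Lindeberg
ratio in place of $m_4/n$. Our constants are not explicit, so we cannot certify any
particular small $n$.
For the equal-tailed 95\% intervals that Owen simulated, the answer is negative.
With many resamples, every IID nonnegative weight distribution of mean and variance one
fails (Theorem~\ref{thm:equal}).

The explanation involves the rare large observations. When none is in the sample,
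$\bar x$ is biased, but a symmetric interval pays only for the square of that bias.
When one is in the sample, double-or-nothing weights delete it half of the time.
The resampled variance then drops and the interval widens enough to over-cover.
The second effect outweighs the first. Theorem~\ref{thm:formula} makes this precise
by writing the leading term of the coverage error using the coverage for a Gaussian sample
with one outlier.

Earlier finite sample guarantees rely on side information, as \cite{baha:sava:1956}
show that any guarantee for all $n$ must.
The subsample intervals of \cite{hart:1969} are exact for continuous symmetric distributions.
For data in a known bounded range there are valid intervals with the Gaussian limiting
length \citep{roma:wolf:2000,aust:mack:2022}, including Gaffke's
interval, which uses Dirichlet weights \citep{ming:etal:2026}.
For unbounded data, \cite{deru:etal:2025} widen the Gaussian interval by an amount
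computed from a known bound on $m_4$. Their constants are explicit, and they report the whole
line when $n$ is too small. See also \cite{hamm:etal:2026} and \cite{ramd:mart:2026}.
One could also raise the nominal level of a standard interval by a fixed amount, but then the
limiting coverage and length are both too large.
Here the bootstrap is run at its nominal level and is told nothing about the distribution.
We do not know of an earlier guarantee of that kind for skewed unbounded data.

Several of our tools have precedents. Edgeworth expansions for weighted bootstraps are in
\cite{hall:mamm:1994}, \cite{barb:bert:1995} and \cite{guil:1999}.
Averaging the effect of one large observation to get a leading term under weak moment
conditions is the approach of \cite{hall:wang:2004} to Student's statistic.
Our handling of finitely many resamples follows \cite{hall:1986}, and
\cite{koik:2024} uses continuous multipliers to smooth a bootstrap distribution.

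The rest of the paper is arranged as follows.
Section~\ref{sec:background} defines the intervals and states our assumptions.
Section~\ref{sec:formula} gives the formula for the coverage error.
Section~\ref{sec:conservative} uses it to find conservative intervals.
Section~\ref{sec:equal} has the negative result for equal-tailed intervals, and
Section~\ref{sec:discussion} has conclusions.
The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

The data $x_1,\dots,x_n$ are IID from $F$, which has mean $\mu$ and variance
$\sigma^2\in(0,\infty)$. We write $\tx=(x-\mu)/\sigma$, $m_j=\e(|\tx|^j)$ and,
when it exists, $\gamma=\e(\tx^3)$.
The $\dnorm(0,1)$ density is $\varphi$, its upper tail probability is $\bp$, and
$Z$ is a $\dnorm(0,1)$ variable independent of everything else.

\subsection{Symmetric weighted bootstrap $t$}

Let $\hat\sigma^2=(1/n)\sum_i(x_i-\bar x)^2$.
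Given IID weights $v_i\ge0$ with $\e(v)=\var(v)=1$, put
$$
\hat\mu^*=\frac{\sum_iv_ix_i}{\sum_iv_i},\quad
\hat\sigma^{*2}=\frac{\sum_iv_i(x_i-\hat\mu^*)^2}{\sum_iv_i}
\quad\text{and}\quad
t^*=\sqrt n\,\frac{\hat\mu^*-\bar x}{\hat\sigma^*}.
$$
We take $t^*=\pm\infty$ if only its denominator vanishes, and $t^*=0$ in the other
undefined cases. Redrawing when all the $v_i$ are zero would change
bootstrap probabilities by at most $2^{-n}$ and would not affect our results.

The symmetric interval with nominal coverage $1-\alpha$ is
\begin{align}\label{eq:interval}
I=\bigl[\bar x-\hat q\hat\sigma/\sqrt n,\ \bar x+\hat q\hat\sigma/\sqrt n\,\bigr].
\end{align}
With $B<\infty$ resamples, the critical value $\hat q$ is the $k$'th smallest
of $B$ independent copies of $|t^*|$, where $k=(1-\alpha)(B+1)$.
With $B=\infty$ it is the $1-\alpha$ quantile of $|t^*|$ given the data.
We always assume that $0<\alpha\le0.1$, and for finite $B$ that $k$ is an integer with $k\ge19$.
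For $\alpha=0.05$ this allows $B=19,39,\dots,1999,\dots$ and $\infty$.

Let $V$ be the critical value that the same rule gives with $|Z|$ in place of $|t^*|$.
For $B=\infty$ it is the constant $z_\alpha$ with $2\bp(z_\alpha)=\alpha$.
For finite $B$,
\begin{align}\label{eq:defu}
U=2\bp(V)\sim\dbeta(B+1-k,k)\quad\text{and}\quad\e(U)=\alpha.
\end{align}

\subsection{Weights}

Let $\beta=\e((v-1)^3)$ and $\nu=\e((v-1)^4)$. The beta weights of \cite{owen:2025} are
\begin{align}\label{eq:beta}
v\sim\frac2{1-a}\,\dbeta\Bigl(a,\frac{a^2+a}{1-a}\Bigr),\qquad 0<a<1.
\end{align}
They have $\beta=2a$, and $v\le4$ when $a\le1/2$. The choice $a=\sqrt2-1$ gives his power weights.
As $a\to0$ they converge in distribution to the double-or-nothing weights $v\sim\dunif\{0,2\}$.

Outside of Section~\ref{sec:equal}, we assume that $v$ is bounded, with
\begin{align}\label{eq:notie}
\Pr(|v-1|=\sqrt v)=0\quad\text{and}\quad\Pr(|v-1|>\sqrt v)>\alpha.
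\end{align}
The second event includes $v<0.38$, and that has probability above $0.3$ for
each choice of weights that we use.

We call the weights \emph{smooth} if $|\e(\exp(itv))|\le(1+t^2)^{-b}$ for some $b>0$ and all $t$.
Beta weights are smooth, because their characteristic function decays like a power of $|t|$,
has modulus below one for $t\ne0$, and has modulus at most $1-t^2/4$ near zero.

\subsection{Conditions on the data}

Let $\xi=\tx/\sqrt n$ and define
$$
\delta_n=n\e(\min(\xi^2,\xi^4)),\quad
\eta_n=n\e(\min(1,\xi^4))\quad\text{and}\quad
\gamma_n=n\e(\xi^31_{|\xi|\le1}).
$$
The Lindeberg ratio $\delta_n$ tends to zero for every fixed $F$, by dominated convergence.
Using the Cauchy--Schwarz inequality for the first and last bounds,
\begin{align}\label{eq:order}
(1-\delta_n)^2/n\le\eta_n\le\delta_n\le m_4/n\quad\text{and}\quad\gamma_n^2\le\eta_n.
\end{align}
When $m_4<\infty$ we also use $\delta_n'=\e(\tx^4\min(1,\xi^2))/m_4$.
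It tends to zero for fixed $F$, and $\delta_n'\le m_6/(nm_4)$.

The Cram\'er constant of $F$ is
$$
\rho(F)=\sup_{|s|\ge1,\ s'\in\real}\bigl|\e\bigl(\exp(is\tx+is'\tx^2)\bigr)\bigr|.
$$
It is below one if $F$ has an absolutely continuous component \citep[Section 2.4]{hall:1992}.
We work in either of two settings.
\begin{compactitem}
\item[(C)] $\rho(F)\le\rho$ for a fixed $\rho<1$. The weights need not be smooth and $B$ may be infinite.
\item[(S)] The weights are smooth and $B<\infty$. There is no condition on $\rho(F)$.
\end{compactitem}
Constants may depend on the weight distribution, $\alpha$, $B$ and $\rho$.
They never depend on $n$, or otherwise on $F$.

\section{A formula for the coverage error}\label{sec:formula}

Suppose that a large $\dnorm(0,1)$ sample is given one more point at $y\sqrt n$.
Then the $t$ statistic and its bootstrap version are distributed approximately as
$$
R_y=\frac{Z+y}{\sqrt{1+y^2}}\quad\text{and}\quad
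R_y^*=\frac{Z+(v-1)y}{\sqrt{1+vy^2}}.
$$
At $y=\pm\infty$ we use the limits $|R_y|=1$ and $|R^*_y|=|v-1|/\sqrt v$.
Let $Q_y$ be the critical value computed from the distribution of $|R_y^*|$,
independently of $R_y$. The co\-ver\-age error caused by one outlier is
$$
\Lambda(y)=\Pr(|R_y|\le Q_y)-(1-\alpha).
$$
We also need three polynomials,
\begin{align*}
p_4(z)&=\frac{1-\beta}2+\frac{\nu+2-6\beta}{24}(z^2-3),\\
p_3(z)&=\frac{1-\beta}{72}\bigl(24(z^2-3)+(5-\beta)(z^4-10z^2+15)\bigr),\quad\text{and}\\
p_0(z)&=\frac{2-\beta}2+\frac{3-2\beta}8(z^2-3),
\end{align*}
and the constants $c_j=\e(2V\varphi(V)p_j(V))$.
Lemma~\ref{lem:outlier} in the appendix shows that $\Lambda$ is even and continuous on
$[-\infty,\infty]$, with $\Lambda(y)=c_4y^4+O(y^6)$ near zero.

\begin{theorem}\label{thm:formula}
In setting {\rm(C)} or {\rm(S)}, the interval~\eqref{eq:interval} satisfies
\begin{align}\label{eq:formula}
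\Pr(\mu\in I)-(1-\alpha)=n\e(\Lambda(\xi))+c_3\gamma_n^2+\frac{c_0}n+o(\eta_n)
\end{align}
along any sequence of pairs $(F,n)$ for which $\delta_n\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:formula}.
\end{proof}

Classical formulas in effect replace $\Lambda(\xi)$ by a multiple of $\xi^4$.
Because $\Lambda$ is bounded, that overstates the influence of values beyond
$\sqrt n$ standard deviations. It is harmless when those values contribute little to $m_4$.

\begin{corollary}\label{cor:four}
In setting {\rm(C)} or {\rm(S)}, along any sequence with $m_4<\infty$ and $\delta'_n\to0$,
$$
\Pr(\mu\in I)-(1-\alpha)=\frac{c_4m_4+c_3\gamma^2+c_0}n+o\Bigl(\frac{m_4}n\Bigr).
$$
\end{corollary}
\begin{proof}
For $0<\epsilon<1$, splitting at $\xi^2=\epsilon$ gives $m_4\le\epsilon n+\delta_n'm_4/\epsilon$.
Thus $m_4/n\to0$ and Theorem~\ref{thm:formula} applies.
Now use $|\Lambda(y)-c_4y^4|\le Cy^4\min(1,y^2)$ and $|\gamma_n-\gamma/\sqrt n|\le m_4/n$.
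\end{proof}

Table~\ref{tab:coef} lists some of these constants. Skewness lowers the coverage when $a<1/2$.
However $\gamma^2\le m_4-1$, and in the first three rows the kurtosis term more than
makes up for it. The second order accurate weights in the last row eventually
under-cover when $18\le m_4<\infty$.

\begin{table}[t]
\centering
\begin{tabular}{lccrrr}
\toprule
Weights & $\beta$ & $\nu$ & $c_4$ & $c_3$ & $c_0$\\
\midrule
Double-or-nothing & $0$ & $1$ & $0.139$ & $-0.073$ & $0.301$\\
Beta, $a=1/3$ & $2/3$ & $2$ & $0.038$ & $-0.018$ & $0.193$\\
Power, $a=\sqrt2-1$ & $0.828$ & $2.437$ & $0.015$ & $-0.009$ & $0.167$\\
Beta, $a=1/2$ & $1$ & $3$ & $-0.008$ & $0.000$ & $0.139$\\
\bottomrule
\end{tabular}
\caption{\label{tab:coef}
Constants in the coverage error of the symmetric interval, for $\alpha=0.05$ and $B=\infty$.}
\end{table}

\section{Conservative intervals}\label{sec:conservative}

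Theorem~\ref{thm:formula} reduces a question about all $F$ to one about the weights.

\begin{proposition}\label{prop:criterion}
In setting {\rm(C)} or {\rm(S)}, suppose that
\begin{align}\label{eq:signs}
c_4>0,\quad c_4+c_3>0\quad\text{and}\quad c_4+c_0>0.
\end{align}
\begin{compactenum}[\rm(i)]
\item There is $c>0$ such that $\Pr(\mu\in I)\ge1-\alpha+cm_4/n$ whenever $m_4<\infty$ and $\delta_n'\le c$.
\item If also $\Lambda(y)>0$ for $0<y\le\infty$, then there is $c>0$ such that
$\Pr(\mu\in I)\ge1-\alpha+c\eta_n$ whenever $\delta_n\le c$.
\end{compactenum}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof:props}.
\end{proof}

\subsection{Double-or-nothing weights}

Let $G(s)=\Pr((Z+y)^2\ge s)$. For double-or-nothing weights,
\begin{equation}\label{eq:midpoint}
\begin{split}
\Pr(|R_y|\ge z)&=G(z^2+z^2y^2),\quad\text{and}\\
\Pr(|R^*_y|\ge z)&=\frac{G(z^2)+G(z^2+2z^2y^2)}2.
\end{split}
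\end{equation}
The bootstrap tail is therefore the heavier one wherever $G$ is convex.
This is what makes $\Lambda$ positive for outliers of every size.

\begin{theorem}\label{thm:don}
Let $v\sim\dunif\{0,2\}$ and $\rho<1$. Suppose that $B=\infty$ and $\alpha\le0.1$,
or that $B<\infty$ and $\alpha=0.05$. Then there is $c=c(\alpha,B,\rho)>0$ such that
$$
\Pr(\mu\in I)\ge1-\alpha+c\eta_n
$$
for all $n$ and all $F$ with finite variance, $\rho(F)\le\rho$ and $\delta_n\le c$.
The condition $\delta_n\le c$ holds if $n\ge m_4/c$, and it holds for all large $n$ when $F$ is fixed.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:don}.
\end{proof}

The cost in length is of the same order as the cost of using
Student's quantile instead of the Gaussian one, provided that $m_4<\infty$.

\begin{proposition}\label{prop:length}
Let $B=\infty$ and let $F$ be fixed with $\rho(F)<1$. Then $\hat q=z_\alpha+O_p(\hat m_4/n)$, where
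$\hat m_4$ is the sample version of $m_4$, and $\hat m_4/n\to0$ in probability.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof:props}.
\end{proof}

\subsection{Beta weights and discrete data}

Theorem~\ref{thm:don} leaves out count data. We can include them by using beta weights,
which smooth the bootstrap distribution, and a finite $B$, which smooths the critical value.

\begin{theorem}\label{thm:beta}
Let $B<\infty$ and use the weights~\eqref{eq:beta}. No Cram\'er condition is assumed.
\begin{compactenum}[\rm(i)]
\item Let $\alpha=0.05$. There is $a_0=a_0(B)>0$ such that for each $a\in(0,a_0]$ there is $c=c(a,B)>0$ with
$\Pr(\mu\in I)\ge0.95+c\eta_n$ for all $n$ and all $F$ having finite variance and $\delta_n\le c$.
This includes all cases with $n\ge m_4/c$.
\item Let $a=1/3$ and $\alpha\le0.1$, or let $a=\sqrt2-1$ and $\alpha=0.05$.
There is $c=c(a,\alpha,B)>0$ with $\Pr(\mu\in I)\ge1-\alpha+cm_4/n$ for all $n$ and all $F$ having
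$m_4<\infty$ and $\delta_n'\le c$. This includes all cases with $n\ge m_6/(cm_4)$.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:beta}.
\end{proof}

By the Bernoulli example in the introduction, the condition $n\ge m_4/c$ in part (i)
is best possible up to the value of $c$.
Part (ii) asks more of the tails, but it applies to specific weights.
It makes the symmetric power bootstrap $t$ conservative, for large enough $n$,
at every fixed distribution with a finite fourth moment.

\section{Equal-tailed intervals}\label{sec:equal}

The equal-tailed 95\% interval is
$I_{\mathrm{eq}}=[\bar x-\hat q_+\hat\sigma/\sqrt n,\ \bar x-\hat q_-\hat\sigma/\sqrt n]$.
For $B=\infty$, $\hat q_-$ and $\hat q_+$ are the $0.025$ and $0.975$ quantiles of $t^*$.
For $B=40m-1$, they are the $m$'th smallest and the $m$'th largest resampled value.
A positive outlier moves the $t$ statistic up, while it moves the upper quantile of $t^*$ down.
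No choice of weights can prevent the resulting loss of coverage.

\begin{theorem}\label{thm:equal}
There is an absolute constant $B_0$ with the following property.
Let $B=\infty$ or $B=40m-1\ge B_0$, and let the weights be IID and nonnegative with mean and variance one.
For every $C>0$ there are $n$ and a symmetric $F$, with $\rho(F)\le0.7$ and $n\ge Cm_4$,
for which $\Pr(\mu\in I_{\mathrm{eq}})<0.95$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:equal}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our findings for two-sided 95\% bootstrap $t$ intervals with IID weights are as follows.
\begin{compactenum}[a)]
\item A bootstrap run at its nominal level can have guaranteed coverage once $n\ge Cm_4$.
Symmetric intervals do so with double-or-nothing weights under a uniform Cram\'er condition.
With $B$ fixed, they do so for all distributions when beta weights with small $a$ are used.
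\item The equal-tailed form, with many resamples, has no such guarantee.
In particular, the over-coverage of equal-tailed double-or-nothing intervals
in the examples of \cite{owen:2025} does not hold in general.
\item With heavy tails, the coverage error of the symmetric interval depends on the weights
through $\Lambda$ and not just through their moments. Equation~\eqref{eq:midpoint} supports
Owen's suggestion that small weights are a source of good coverage.
\item The weights in our guarantees do not meet the condition $\beta=1$ for second order
accuracy. The guarantees concern the total of the two tail errors, and not either one alone.
\end{compactenum}

\smallskip

Three things are not settled here. Our proofs give no numerical value for $c$ or $a_0$, and so they
do not replace simulation for sample sizes such as $n\le20$.
We have not proved that $\Lambda>0$ for $a=1/3$ or for the power weights. That inequality in one variable
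would give them the stronger conclusion in part (i) of Theorem~\ref{thm:beta}.
Finally, we have considered only the mean.

\begin{thebibliography}{}

\bibitem[Austern and Mackey, 2022]{aust:mack:2022}
Austern, M. and Mackey, L. (2022).
Efficient concentration with Gaussian approximation. arXiv:2208.09922.

\bibitem[Bahadur and Savage, 1956]{baha:sava:1956}
Bahadur, R.~R. and Savage, L.~J. (1956).
The nonexistence of certain statistical procedures in nonparametric problems.
{\em Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Barbe and Bertail, 1995]{barb:bert:1995}
Barbe, P. and Bertail, P. (1995). {\em The Weighted Bootstrap}. Springer, New York.

\bibitem[Derumigny et~al., 2025]{deru:etal:2025}
Derumigny, A., Girard, L., and Guyonvarch, Y. (2025).
Can we have it all? Non-asymptotically valid and asymptotically exact confidence
intervals for expectations and linear regressions. arXiv:2507.16776.

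\bibitem[Feller, 1971]{fell:1971}
Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications},
volume II, 2nd edition. Wiley, New York.

\bibitem[Guillou, 1999]{guil:1999}
Guillou, A. (1999). Efficient weighted bootstraps for the mean.
{\em Journal of Statistical Planning and Inference}, 77:11--35.

\bibitem[Hall, 1986]{hall:1986}
Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval.
{\em The Annals of Statistics}, 14:1453--1462.

\bibitem[Hall, 1988a]{hall:1988a}
Hall, P. (1988a). Theoretical comparison of bootstrap confidence intervals.
{\em The Annals of Statistics}, 16:927--953.

\bibitem[Hall, 1988b]{hall:1988b}
Hall, P. (1988b). On symmetric bootstrap confidence intervals.
{\em Journal of the Royal Statistical Society, Series B}, 50:35--45.

\bibitem[Hall, 1992]{hall:1992}
Hall, P. (1992). {\em The Bootstrap and Edgeworth Expansion}. Springer, New York.

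\bibitem[Hall and Mammen, 1994]{hall:mamm:1994}
Hall, P. and Mammen, E. (1994).
On general resampling algorithms and their performance in distribution estimation.
{\em The Annals of Statistics}, 22:2011--2030.

\bibitem[Hall and Wang, 2004]{hall:wang:2004}
Hall, P. and Wang, Q. (2004).
Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic.
{\em The Annals of Probability}, 32:1419--1437.

\bibitem[Hammouda et~al., 2026]{hamm:etal:2026}
Hammouda, I., Minsker, S., and Ndaoud, M. (2026).
Sub-Gaussian confidence intervals for heavy-tailed data: Characterizing the limits of inference.
arXiv:2610.15799.

\bibitem[Hartigan, 1969]{hart:1969}
Hartigan, J.~A. (1969). Using subsample values as typical values.
{\em Journal of the American Statistical Association}, 64:1303--1317.

\bibitem[Koike, 2024]{koik:2024}
Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

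\bibitem[Ming et~al., 2026]{ming:etal:2026}
Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026).
A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem[Owen, 2025]{owen:2025}
Owen, A.~B. (2025). Better bootstrap $t$ confidence intervals for the mean. arXiv:2508.10083.

\bibitem[Ramdas and Martinez-Taboada, 2026]{ramd:mart:2026}
Ramdas, A. and Martinez-Taboada, D. (2026).
Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

\bibitem[Romano and Wolf, 2000]{roma:wolf:2000}
Romano, J.~P. and Wolf, M. (2000).
Finite sample nonparametric inference and large sample efficiency.
{\em The Annals of Statistics}, 28:756--778.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Technical lemmas}

Let $d_j=(x_j-\bar x)/(\sqrt n\hat\sigma)$, $g_3=\sum_jd_j^3$ and $g=\sum_jd_j^4=\hat m_4/n$.
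Because $\sum_jd_j=0$ and $\sum_jd_j^2=1$, we have $g_3^2\le g$, $1/n\le g$ and $\max_j|d_j|\le g^{1/4}$.
Define
$$
r=\frac{\sum_j\xi_j}{(\sum_j\xi_j^2)^{1/2}}\quad\text{and}\quad
r^*=\frac{\sum_j(v_j-1)d_j}{(\bar v\sum_jv_jd_j^2)^{1/2}}.
$$
The odd increasing map $r\mapsto r/\sqrt{1-r^2/n}$ takes $r$ to
$\sqrt n(\bar x-\mu)/\hat\sigma$ and it takes $r^*$ to $t^*$.
When $\hat\sigma>0$, it follows that $\mu\in I$ if and only if $|r|\le q$,
where $q$ is the critical value computed from $|r^*|$. We write $\Pr^*$ for probability given the data.

We will expand the distributions of both $r$ and $r^*$ using the next lemma.
It involves polynomials in the operators $\partial_0=\partial/\partial s$ and
$\partial_j=\partial/\partial w_j$. When such a polynomial appears in a characteristic
function, $\partial_0$ stands for $it$ and $\partial_j$ stands for $iu_j$.

\begin{lemma}\label{lem:fourier}
Consider a sequence of random vectors $(S,Y)$, with $S$ real and $Y$ of fixed dimension at most three,
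and a sequence of positive numbers $h\to0$.
Let $\chi(t,u)=\e(\exp(itS+iu\cdot Y))$ and $T=|t|+|u|$.
Let $D_1$ and $D_2$ be real polynomials without constant terms, of degrees at most $3$ and $4$, whose
coefficients are $O(h^{1/2})$ and $O(h)$ respectively.
Suppose that for some $c>0$ and all $T\le ch^{-1/4}$ we have $\chi=\exp(-t^2/2+D)$, where
\begin{align}\label{eq:logcf}
D=D_1+O(h)(T+T^4)\quad\text{and}\quad D=D_1+D_2+o(h)(T+T^6).
\end{align}
Put $\cp=1+D_1+D_2+D_1^2/2$. Then for all $t$ and $u$,
\begin{align}\label{eq:cfbound}
|\chi-e^{-t^2/2}\cp|\le o(h)(T+T^{12})\max\bigl(|\chi|,e^{-t^2/2}\bigr).
\end{align}
Suppose also that $\Pr(|Y|>1/4)=o(h)$ and that, for each $N$, eventually
\begin{align}\label{eq:cone}
|\chi(t,u)|\le C_N(1+|t|)^{-N}\quad\text{for $|t|\le h^{-5/4}$ and $|u|\le h^{-1/8}|t|$.}
\end{align}
Let $K\ge1$ and let $\Psi$ be a function whose derivatives of each order $j\ge1$ are bounded by
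$C_j'K$ on $|w|\le1/2$. Then, uniformly in $K$ and $\Psi$,
\begin{align}\label{eq:tail}
\Pr(S\ge\Psi(Y))=\cp\,\bp(\Psi(w)-s)\big|_{s=0,w=0}+o(h)K^{16},
\end{align}
and the same holds for $\Pr(S>\Psi(Y))$.
\end{lemma}
\begin{proof}
For $T\le ch^{-1/4}$, the bound~\eqref{eq:cfbound} follows from~\eqref{eq:logcf} and
$$|e^D-1-D-D^2/2|\le|D|^3\max(1,|e^D|).$$
For larger $T$ we use $1+|\cp|\le CT^6\le C'h^{3/2}T^{12}$.

The probability and the main term in~\eqref{eq:tail} are both $O(K^6)$.
If $K>h^{-1/9}$ then $K^6\le h^{10/9}K^{16}$, so we may assume that $K\le h^{-1/9}$.
Let $\psi$ be $\Psi-\Psi(0)$ times a fixed smooth cutoff that equals $1$ on $|w|\le1/4$
and is supported in $|w|<1/2$.
Replacing $\Psi$ by $\Psi(0)+\psi$ changes the probability by $o(h)$. Write
$$
e^{-it\psi(w)}-1=-it\int_0^1\psi(w)e^{-i\theta t\psi(w)}\rd\theta=\int k_t(u)e^{iu\cdot w}\rd u.
$$
Then $|k_t(u)|\le CK|t|$. Choose a constant $L\ge1$ with $|\nabla\psi|\le LK/2$.
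If $|u|>LK|t|$, then the phase $\theta t\psi(w)+u\cdot w$ has gradient at least $|u|/2$ and
higher derivatives that are $O(|u|)$. Repeated integration by parts gives
$|k_t(u)|\le C_NK|t|(1+|u|)^{-N}$ for those~$u$.

The characteristic function of $S-\Psi(0)-\psi(Y)$ is
$$
e^{-it\Psi(0)}\Bigl(\chi(t,0)+\int k_t(u)\chi(t,u)\rd u\Bigr).
$$
If we replace $\chi$ by $e^{-t^2/2}\cp$, we get the Fourier--Stieltjes transform of
$H(x)=1-\cp\,\bp(x+\Psi(w)-s)|_{s=0,w=0}$. Let $E(t)$ be the difference between these two transforms.
We apply~\eqref{eq:cfbound}, using~\eqref{eq:cone} where $|u|\le LK|t|$ and the decay of $k_t$ elsewhere.
That yields
$$
|E(t)|\le o(h)K^{16}|t|(1+|t|)^{-2}\quad\text{for $|t|\le h^{-5/4}$.}
$$
Esseen's smoothing inequality \citep[Section XVI.3]{fell:1971} says that
the distribution function is uniformly within
$C\int_{-M}^M|E(t)/t|\rd t+C\sup|H'|/M$ of $H$.
Taking $M=h^{-5/4}$ and noting that $\sup|H'|=O(K^6)$ completes the proof.
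\end{proof}

To evaluate~\eqref{eq:tail}, let $N_j=\partial_0^j\bp(z-s)|_{s=0}$. Then
$N_2=z\varphi(z)$, $N_4=(z^2-3)N_2$ and $N_6=(z^4-10z^2+15)N_2$.
At the origin, the derivatives of $\bp(z\sqrt{(1+w_1)(1+w_2)}-s)$ are
\begin{equation}\label{eq:derivs}
\begin{gathered}
\partial_1^2:\ N_2+\tfrac14N_4,\qquad
\partial_1\partial_2:\ \tfrac12N_2+\tfrac14N_4,\qquad
\partial_0^2\partial_1:\ -N_2-\tfrac12N_4,\\
\partial_0^2\partial_1^2:\ 2N_2+2N_4+\tfrac14N_6,\qquad
\partial_0^4\partial_1:\ -2N_4-\tfrac12N_6.
\end{gathered}
\end{equation}
We also define $b_4(z)=-(z^2-3)/12$ and $b_3(z)=(z^4+2z^2-3)/18$.

\begin{lemma}\label{lem:boot}
Consider a sequence of data sets with $g\to0$. Suppose that the weights are smooth, or that for some $c>0$,
\begin{align}\label{eq:empcramer}
1-\Bigl|\frac1n\sum_{j=1}^ne^{i(td_j+t'd_j^2)}\Bigr|\ge c\min\Bigl(1,\frac{t^2}n\Bigr)
\quad\text{for $|t|\le n^{4/3}$, $|t'|\le n^{1/8}|t|$.}
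\end{align}
Then, uniformly in $z\ge0$,
$$
{\Pr}^*(|r^*|\ge z)=2\bp(z)+2z\varphi(z)\Bigl((p_4+b_4)g+(p_3+b_3)g_3^2+\frac{p_0}n\Bigr)+o(g)(1+z)^{16}.
$$
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:fourier} with $h=g$ and $(S,Y)=\sum_j(v_j-1)(d_j,d_j^2,1/n)$.
Here $\chi=\prod_j\chi_v(\theta_j)$, where $\chi_v$ is the characteristic function of $v-1$ and
$\theta_j=td_j+u_1d_j^2+u_2/n$. We have $\max_j|\theta_j|=O(Tg^{1/4})$ and $\sum_j\theta_j^4=O(T^4g)$.
Taylor expansion of $\log\chi_v$ gives~\eqref{eq:logcf} with
\begin{align*}
D_1&=g_3\Bigl(\partial_0\partial_1+\frac\beta6\partial_0^3\Bigr),\quad\text{and}\\
D_2&=g\Bigl(\frac12\partial_1^2+\frac\beta2\partial_0^2\partial_1+\frac{\nu-3}{24}\partial_0^4\Bigr)
+\frac1n\Bigl(\partial_1\partial_2+\frac12\partial_2^2+\frac\beta2\partial_0^2\partial_2\Bigr).
\end{align*}
Hoeffding's inequality shows that $\Pr^*(|Y|>1/4)=o(g)$.

Next we verify~\eqref{eq:cone}. In that region $\theta_j=t\ell_j$, where $\sum_j\ell_j^2\to1$ and
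$\max_j|\ell_j|\to0$ uniformly. The function $\log(1+t^2s)/s$ is decreasing in $s$.
For smooth weights and any fixed $s_0>0$, we therefore eventually have
$|\chi|\le(1+s_0t^2)^{-b/(2s_0)}$, which suffices.
If instead~\eqref{eq:empcramer} holds, let $v'$ be an independent copy of $v$. Then
\begin{align*}
-\log|\chi|^2\ge\sum_j\bigl(1-|\chi_v(\theta_j)|^2\bigr)
&=\e\sum_j\bigl(1-\cos((v-v')\theta_j)\bigr)\\
&\ge c\,\e\bigl(\min(n,(v-v')^2t^2)\bigr)\ge c'\min(n,t^2).
\end{align*}
This suffices too, because $|t|\le n^{5/4}$.

Now take $\Psi(w)=z\sqrt{(1+w_1)(1+w_2)}$ and $K=1+z$, and add the results for $(d_j)$ and $(-d_j)$.
The contributions of $D_1$ cancel. By~\eqref{eq:derivs}, each contribution of $D_2+D_1^2/2$ is
\begin{multline*}
g\Bigl(\frac{1-\beta}2N_2+\frac{\nu-6\beta}{24}N_4\Bigr)
+\frac1n\Bigl(\frac{2-\beta}2N_2+\frac{3-2\beta}8N_4\Bigr)\\
+g_3^2\Bigl(N_2+\frac{3-\beta}3N_4+\frac{(3-\beta)^2}{72}N_6\Bigr),
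\end{multline*}
which rearranges to the stated expression.
\end{proof}

\begin{lemma}\label{lem:outlier}
The function $\Lambda$ is even and continuous on $[-\infty,\infty]$.
For $|y|\le1$ it satisfies $|\Lambda(y)-c_4y^4|\le Cy^6$, where $C$ depends on the weights only through
an upper bound for $v$.
Suppose that $\zeta_1,\dots,\zeta_{n-1}$ are IID for each $n$, with
$n\e(\zeta)\to0$, $n\e(\zeta^2)\to1$ and $n\e(\zeta^4)\to0$.
Then the interval computed from $(\zeta_1,\dots,\zeta_{n-1},y)$ contains $0$ with probability
$1-\alpha+\Lambda(y)+o(1)$, uniformly in $y\in\real$.
\end{lemma}
\begin{proof}
Let the last data point tend to a limit $y\in[-\infty,\infty]$, and take any fixed number of weight
vectors $(v_{jb})$. By Lyapunov's theorem, $\sum_j\zeta_j$ and the sums $\sum_j(v_{jb}-1)\zeta_j$ converge
jointly to independent $\dnorm(0,1)$ variables.
The quantities $\sum_j\zeta_j^2$, $\sum_jv_{jb}\zeta_j^2$ and $\bar v$ tend to one in probability.
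Centering the data changes the numerator and denominator of $r^*$ by $O_p(n^{-1/2})$.
Hence $|r|$ and the resampled values $|r^*_b|$ converge jointly, in $[0,\infty]$,
to independent copies of $|R_y|$ and $|R_y^*|$.

For finite $B$ the coverage then converges, since ties with $|R_y|$ have probability zero.
At $y=\pm\infty$ this uses~\eqref{eq:notie}.
For $B=\infty$, the convergence for two weight vectors shows, by a variance calculation, that the
bootstrap distribution of $|r^*|$ tends in probability to the distribution of $|R^*_y|$.
For finite $y$ that limit has a positive density, so $q\to Q_y$.
For infinite $y$, condition~\eqref{eq:notie} makes the coverage tend to one, and $\Lambda(y)=\alpha$.
The same reasoning applied to $R_y$ and $R_y^*$ shows that $\Lambda$ is continuous, and
uniformity follows from compactness of $[-\infty,\infty]$. Evenness is immediate.

For finite $y$, let $\pi_y(z)=\Pr(|R_y|\ge z)$ and $\pi^*_y(z)=\Pr(|R^*_y|\ge z)$.
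Because $\e(\pi^*_y(Q_y))=\alpha$,
\begin{align}\label{eq:lambda}
\Lambda(y)=\e\bigl(\pi_y^*(Q_y)-\pi_y(Q_y)\bigr).
\end{align}
Both tails are averages of $\bp(z\sqrt{1+w}-s)+\bp(z\sqrt{1+w}+s)$, with
$(s,w)=(y,y^2)$ for $\pi_y$ and $(s,w)=((v-1)y,vy^2)$ for $\pi_y^*$.
They are even in $y$, with derivatives bounded uniformly over $z\ge0$ and $|y|\le1$.
Their $y^2$ terms agree. The means of $w^2$, $s^2w$ and $s^4$ differ by $y^4$, $\beta y^4$ and $(\nu-1)y^4$.
Then~\eqref{eq:derivs} gives
$$
\pi^*_y(z)-\pi_y(z)=2z\varphi(z)p_4(z)y^4+O(y^6).
$$
Finally $\pi_y^*=2\bp+O(y^2)$ uniformly, so we may replace $Q_y$ by $V$ in~\eqref{eq:lambda} with
error $O(y^6)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}\label{sec:proof:formula}

We drop the subscripts from $\delta_n$ and $\eta_n$. By~\eqref{eq:order}, $n\to\infty$ and $1/n=O(\eta)$.

\paragraph{Separating the outliers.}
For $0<\epsilon\le1$, call $\xi_j$ an outlier if $|\xi_j|>\epsilon$. Then
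$$
\lambda\equiv n\Pr(|\xi|>\epsilon)\le\frac\eta{\epsilon^4},\quad
n\e(\xi^21_{|\xi|>\epsilon})\le\frac\delta{\epsilon^2}\quad\text{and}\quad
\bigl(n\e(\xi1_{|\xi|\le\epsilon})\bigr)^2\le\frac{\eta\delta}{\epsilon^6}.
$$
The last bound follows from the other two, using $\e(\xi)=0$ and Cauchy--Schwarz.
Let $\zeta$ have the distribution of $\xi$ given $|\xi|\le\epsilon$.
For each fixed $\epsilon$, Lemma~\ref{lem:outlier} applies to $\zeta$.
We can therefore let $\epsilon\to0$ so slowly that $\delta/\epsilon^8\to0$
and the uniform error in that lemma is $o(\epsilon^4)$.

The probability of two or more outliers is at most $\lambda^2=o(\eta)$.
The probability of exactly one is $\lambda+O(\lambda^2)$.
Those samples contribute $n\e(\Lambda(\xi)1_{|\xi|>\epsilon})+o(\eta)$ to the coverage error.

It remains to consider samples with no outlier, which are IID copies $\zeta_1,\dots,\zeta_n$ of $\zeta$.
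Coverage does not depend on scale, so we multiply $\zeta$ by $1+o(1)$ to make $n\e(\zeta^2)=1$.
Put $\Delta=n\e(\zeta)$ and $\kappa_j=n\e(\zeta^j)$. Then $|\zeta|\le2\epsilon$ and
\begin{align}\label{eq:bulkmoments}
\Delta^2=o(\eta),\quad\kappa_3^2=\gamma_n^2+o(\eta)\quad\text{and}\quad
\kappa_4=(1+o(1))\,n\e(\xi^41_{|\xi|\le\epsilon}).
\end{align}
We will show that for these samples
\begin{align}\label{eq:bulk}
\Pr(\mu\notin I)=\alpha-c_4\kappa_4-c_3\kappa_3^2-c_0/n+o(\eta).
\end{align}
The total coverage error is then
\begin{align}\label{eq:split}
n\e(\Lambda(\xi)1_{|\xi|>\epsilon})+c_4\kappa_4+c_3\kappa_3^2+c_0/n+o(\eta).
\end{align}
This equals~\eqref{eq:formula}, by~\eqref{eq:bulkmoments} and $\Lambda(y)=c_4y^4+O(y^6)$.

\paragraph{A good event.}
Let $S=\sum_j\zeta_j$, $W=\sum_j\zeta_j^2-1$, $G_3=\sum_j\zeta_j^3$ and $G_4=\sum_j\zeta_j^4$,
so that $r=S/\sqrt{1+W}$. Each moment of $S$ is bounded, by Rosenthal's inequality, and
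$\e(W^4)=O(\epsilon^2\kappa_4)$. Therefore the event
$$
\ca=\{|W|\le\epsilon^{1/4},\ |S|\le n^{1/8}\}
$$
has probability $1-o(\eta)$. On $\ca$ we have $|\bar\zeta|\le n^{-7/8}$,
$1/(2n)\le G_4\le8\epsilon^2$ and $G_3^2\le2G_4$. Expanding the centered sums shows that, uniformly on $\ca$,
\begin{align}\label{eq:gG}
g=(1+o(1))G_4\to0\quad\text{and}\quad g_3^2=G_3^2+o(G_4).
\end{align}

In setting (C) we shrink $\ca$ so that~\eqref{eq:empcramer} holds on it.
The function $\e(\exp(is\sqrt n\zeta+is'n\zeta^2))$ has modulus at most $\rho+o(1)$ for $|s|\ge2$.
Its empirical version has Lipschitz constant $O(n)$.
By Hoeffding's inequality on a grid of polynomial size, the empirical version has modulus at most
$(1+\rho)/2$ for all $2\le|s|\le n$ and $|s'|\le n$, except with exponentially small probability.
We add that requirement to $\ca$.
For the arguments in~\eqref{eq:empcramer}, $td_j+t'd_j^2$ is a constant plus
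$s\sqrt n\zeta_j+s'n\zeta_j^2$, with $s=(1+o(1))t/\sqrt n$ and $|s'|\le|s|$.
This gives~\eqref{eq:empcramer} for $|t|\ge3\sqrt n$.
For smaller $|t|$ we use the fact that every characteristic function $\omega$ satisfies
\begin{align}\label{eq:ray}
1-|\omega(j\theta)|^2\le j^2\bigl(1-|\omega(\theta)|^2\bigr)
\end{align}
for integers $j$, and take $j=\lceil3\sqrt n/|t|\rceil$.
So in both settings, Lemma~\ref{lem:boot} holds uniformly on~$\ca$.

\paragraph{The distribution of the sums.}
Take $Y=(W,G_3,G_4)$ and $h=\eta$ in Lemma~\ref{lem:fourier}.
Then $\chi=e^{-iu_1}\omega^n$, where $\omega$ is the characteristic function of
$(\zeta,\zeta^2,\zeta^3,\zeta^4)$.
We expand $\omega$ to fourth order, using $n\e(|\zeta|^5)\le2\epsilon\kappa_4$, and then use
$\log\omega=(\omega-1)-(\omega-1)^2/2+O(|\omega-1|^3)$ with $|\omega-1|=O((T+T^2)/n)$.
This gives~\eqref{eq:logcf} with
\begin{align*}
D_1&=\Delta\partial_0+\kappa_3\Bigl(\partial_2+\partial_0\partial_1+\frac16\partial_0^3\Bigr),\quad\text{and}\\
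D_2&=\kappa_4\Bigl(\partial_3+\partial_0\partial_2+\frac12\partial_1^2+\frac12\partial_0^2\partial_1+\frac1{24}\partial_0^4\Bigr)
-\frac1{2n}\Bigl(\partial_1+\frac12\partial_0^2\Bigr)^2.
\end{align*}
Replacing $\zeta$ by $-\zeta$ reverses the sign of $D_1$ and leaves $D_2$ unchanged.
The terms of $D_1^2$ that involve $\Delta$ are $o(\eta)$.
By~\eqref{eq:derivs}, the $1/n$ term in $D_2$ contributes nothing, and
\begin{multline}\label{eq:truetail}
\cp\bigl(\bp(z\sqrt{1+w_1}-s)+\bp(z\sqrt{1+w_1}+s)\bigr)\big|_{s=0,w=0}\\
=2\bp(z)+2z\varphi(z)(b_4\kappa_4+b_3\kappa_3^2)+o(\eta)
\end{multline}
uniformly in $z\ge0$.

\paragraph{The case $B=\infty$.}
We are in setting (C), and we first check~\eqref{eq:cone}.
If $2\sqrt n\le|t|\le(2n)^{5/4}$ and $|u|\le(2n)^{1/8}|t|$, then $u_2\zeta^3+u_3\zeta^4\to0$ in
probability, uniformly, because $\sqrt n\zeta=O_p(1)$. Hence $|\omega|\le\rho+o(1)$ there.
Together with~\eqref{eq:ray}, this gives $|\chi|\le\exp(-c\min(n,t^2))$ throughout the region
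in~\eqref{eq:cone}, as required. Also $|Y|\le1/4$ on $\ca$.

Let $z=z_\alpha$. Inverting the expansion in Lemma~\ref{lem:boot} and using~\eqref{eq:gG}, we get
\begin{align}\label{eq:quantile}
q=z\Bigl(1+(p_4+b_4)G_4+(p_3+b_3)G_3^2+\frac{p_0}n\Bigr)+o(G_4)
\end{align}
uniformly on $\ca$. Fix $\theta>0$. On $\ca$, the event $|r|>q$ eventually lies between
the two events $|S|>\Psi_\pm(Y)$, where
$$
\Psi_\pm(w)=z\sqrt{1+w_1}\Bigl(1+(p_4+b_4\pm\theta)w_3+(p_3+b_3)w_2^2+\frac{p_0}n\Bigr).
$$
We apply~\eqref{eq:tail} to $\zeta$ and to $-\zeta$ and add.
Terms with a single factor of $\partial_2$ vanish, because $\Psi_\pm$ is even in $w_2$.
Apart from $o(\eta)$, the result differs from~\eqref{eq:truetail} only through the terms
$\kappa_4\partial_3$ and $\kappa_3^2\partial_2^2/2$, and through $\Psi_\pm(0)=z+zp_0/n$.
Together those contribute
$$
-2z\varphi(z)\Bigl((p_4+b_4\pm\theta)\kappa_4+(p_3+b_3)\kappa_3^2+\frac{p_0}n\Bigr).
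$$
Since $\theta$ is arbitrary, this proves~\eqref{eq:bulk}.

\paragraph{The case $B<\infty$.}
Let $\Gamma(p)=\Pr(U>p)$ for $U$ from~\eqref{eq:defu}. This is a polynomial on $[0,1]$.
Given the data, the interval misses with probability $\Gamma(\hat p)$, where
$\hat p=\Pr^*(|r^*|\ge|r|)$. Let $f(r)=\Gamma(2\bp(|r|))=\Pr(V<|r|)$.

The function $f$ is a smooth function of $|r|$ that vanishes to order $k\ge19$ at zero, so it has
$18$ continuous derivatives. Those derivatives and $1-f$ decay at a Gaussian rate.
Multiplying $1-f(s/\sqrt{1+w_1})$ by a smooth cutoff in $w_1$, as in Lemma~\ref{lem:fourier},
gives a function on $\real^2$ whose Fourier transform is $O((1+T)^{-18})$.
The cutoff changes its expectation at $(S,W)$ by $o(\eta)$.
Integrating~\eqref{eq:cfbound} against that transform shows that $\e(f(r))$ is within $o(\eta)$ of the left side
of~\eqref{eq:truetail} averaged over $z=V$. That is,
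\begin{align}\label{eq:ef}
\e(f(r))=\alpha+\e\bigl(2V\varphi(V)(b_4(V)\kappa_4+b_3(V)\kappa_3^2)\bigr)+o(\eta).
\end{align}
This step uses no Cram\'er condition.

By Lemma~\ref{lem:boot} and Taylor's theorem, uniformly on $\ca$,
$$
\Gamma(\hat p)=f(r)-J_4(|r|)g-J_3(|r|)g_3^2-J_0(|r|)/n+o(g)(1+|r|)^{32}.
$$
Here $J_j(z)=-2z\varphi(z)\Gamma'(2\bp(z))(p_j(z)+b_j(z))$, with $b_0=0$.
Each $J_j$ is bounded and continuous. Because $-\Gamma'$ is the density of $U$,
$$
\e(J_j(|Z|))=\e\bigl(2V\varphi(V)(p_j(V)+b_j(V))\bigr).
$$
Now $r$ converges in distribution to $Z$, the moments of $r1_\ca$ are bounded, and $\Pr(\ca)\to1$.
Since $|\zeta_1|\le2\epsilon$, these facts also hold conditionally on $\zeta_1$, uniformly in its value.
For a symmetric function $X$ of the data, $\e(G_4X)=n\e(\zeta_1^4\,\e(X\mid\zeta_1))$.
Using~\eqref{eq:gG}, the remainder above has mean $o(\kappa_4)$ on $\ca$, and
$$
\e(J_4(|r|)g1_\ca)=\kappa_4\e(J_4(|Z|))+o(\kappa_4).
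$$
Next, $\var(G_3)\le4\epsilon^2\kappa_4$, and so $\e(|g_3^2-\kappa_3^2|1_\ca)=o(\kappa_4)$.
We may therefore replace $g_3^2$ by $\kappa_3^2$, and $r$ by $Z$, in the $J_3$ and $J_0$ terms.
Subtracting the three terms from~\eqref{eq:ef} gives~\eqref{eq:bulk}.\qed

\subsection{Proofs of Propositions~\ref{prop:criterion} and~\ref{prop:length}}\label{sec:proof:props}

Let $c_*>0$ be the smallest of the three quantities in~\eqref{eq:signs}.
Pearson's inequality $m_4\ge\gamma^2+1$ gives
$$
c_4m_4+c_3\gamma^2+c_0=c_4(m_4-\gamma^2-1)+(c_4+c_3)\gamma^2+(c_4+c_0)\ge c_*m_4.
$$
If part (i) of Proposition~\ref{prop:criterion} failed for every $c>0$, we would get a sequence of pairs
$(F,n)$ that contradicts Corollary~\ref{cor:four}.

For part (ii), take any sequence with $\delta_n\to0$ and use~\eqref{eq:split}.
Cauchy--Schwarz applied to $\zeta$ and $\zeta^2-1/n$ gives $(\kappa_3-\Delta/n)^2\le\kappa_4-1/n$.
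As above, $c_4\kappa_4+c_3\kappa_3^2+c_0/n\ge c_*\kappa_4-o(\eta_n)$.
By Lemma~\ref{lem:outlier} and our hypotheses, $\Lambda(y)\ge c'\min(1,y^4)$ for some $c'>0$.
So~\eqref{eq:split} is at least $(\min(c_*,c')-o(1))\eta_n$, and we finish as in part (i).

For Proposition~\ref{prop:length}, with probability tending to one there is no outlier and $\ca$ occurs.
Then $g\to0$ by~\eqref{eq:gG}, and $q=z_\alpha+O(g)$ by~\eqref{eq:quantile}.
Finally $\hat q=q/\sqrt{1-q^2/n}$ and $1/n\le g$.\qed

\subsection{Proof of Theorem~\ref{thm:don}}\label{sec:proof:don}

We verify the conditions for part (ii) of Proposition~\ref{prop:criterion}.
With $\beta=0$ and $\nu=1$,
$$
p_4=\frac{z^2+1}8,\quad p_4+p_0=\frac{z^2}2\quad\text{and}\quad p_4+p_3=\frac{(5z^2-12)(z^2-1)}{72}.
$$
Thus $c_4$ and $c_4+c_0$ are positive. For $0<y<\infty$, the density of $(Z+y)^2$ at $x^2$ is proportional to
$x^{-1}e^{-x^2/2}\cosh(xy)$. The logarithmic derivative of this expression in $x>0$ is less than $y-x-1/x$.
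So $G$ is strictly convex on $[y^2,\infty)$, and it is strictly convex on $[0,\infty)$ if $y\le2$.

First let $B=\infty$. Then $z_\alpha^2>2.7$, and so $c_4+c_3>0$.
Choose $z$ with $\pi_y(z)=\alpha$. If $G(z^2)\ge2\alpha$, then $\pi_y^*(z)>\alpha$ by~\eqref{eq:midpoint}.
Otherwise $G(z^2)<1/2$, which forces $z>y$, and then $\pi^*_y(z)>\alpha$ by convexity.
In both cases $Q_y>z$, so $\Lambda(y)>0$. Also $\Lambda(\infty)=\alpha$.

Now let $\alpha=0.05$ and $B=20m-1$, so that $U\sim\dbeta(m,19m)$.
For $0<y\le2$, convexity and~\eqref{eq:lambda} give $\Lambda(y)>0$.
For $y\ge2$ and $z\le y$ we have $\pi_y^*(z)\ge G(y^2)/2\ge1/4$.
The miss probability $\e(\Gamma(\pi_y^*(|R_y|)))$ is then at most
$$
\Pr(|R_y|>y)+\Pr(U>1/4)\le2\bp(2\sqrt5-2)+256\,\e(U^4)<0.014+0.029,
$$
because $\e(U^4)=\prod_{j=0}^3(m+j)/(20m+j)$ is largest at $m=1$.
Thus $\Lambda\ge0.007$ on $[2,\infty]$.

It remains to show that $\e(A(V))>0$ for $A(z)=2z\varphi(z)(5z^2-12)(z^2-1)$.
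Markov's inequality, applied to $U$ and to $\dbin(B,u)$, gives
\begin{align}\label{eq:markov}
\Pr(U\ge u)\le0.05/u\quad\text{and}\quad\Pr(U\le u)\le20u.
\end{align}
The function $A$ is negative only within $(1,1.55)$, where $A\ge-1.19$, and
$\Pr(V<1.55)\le\Pr(U\ge0.121)\le0.42$.
On $[1.75,3.3]$ it is log-concave and it exceeds $2$ at both ends.
The probability that $V$ is in that interval is at least $\Pr(0.001<U<0.08)\ge0.355$.
So $\e(A(V))\ge0.71-0.50>0$.\qed

\subsection{Proof of Theorem~\ref{thm:beta}}\label{sec:proof:beta}

We are in setting (S). For part (i), write $\Lambda_a$ for the function $\Lambda$ of the
weights~\eqref{eq:beta}, with $\Lambda_0$ for double-or-nothing weights.
As $a\to0$, we have $\beta\to0$ and $\nu\to1$, so~\eqref{eq:signs} holds for small $a$ by
Appendix~\ref{sec:proof:don}.
Since $v\le4$, Lemma~\ref{lem:outlier} provides $y_0>0$ such that $\Lambda_a>0$ on $(0,y_0]$ for all small $a$.
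If $a\to0$ and $y\to y_1\in[y_0,\infty]$, then $|R_y|$ and $|R_y^*|$ converge in distribution to their
double-or-nothing versions at $y_1$. Ties between those have probability zero, so
$\Lambda_a(y)\to\Lambda_0(y_1)>0$. By compactness, $\Lambda_a>0$ on $[y_0,\infty]$ for all small $a$.
Now part (ii) of Proposition~\ref{prop:criterion} applies.

For part (ii) of the theorem we need only verify~\eqref{eq:signs}. When $a=1/3$,
$$
p_4=\frac16,\quad p_4+p_0=\frac{5(z^2+1)}{24}\quad\text{and}\quad p_4+p_3=\frac{13z^4-58z^2+87}{648},
$$
and these are positive for all $z$. For the power weights $\beta\doteq0.82843$ and $\nu\doteq2.43698$, so that
\begin{gather*}
p_4+p_0\ge0.14z^2+0.23>0,\qquad p_4+p_3\ge0.0099z^4-0.065z^2+0.129>0,\\
\text{and}\qquad p_4\ge0.0223(6.8-z^2).
\end{gather*}
The function $2z\varphi(z)(6.8-z^2)$ is at least $-0.06$ for all $z\ge0$.
On $[0.67,2.18]$ it is log-concave and exceeds $0.33$ at both ends.
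By~\eqref{eq:markov}, $V$ is in that interval with probability at least $\Pr(0.03<U<0.5)\ge0.3$.
Since $0.3\times0.33>0.06$, we get $c_4>0$.\qed

\subsection{Proof of Theorem~\ref{thm:equal}}\label{sec:proof:equal}

Let $y=3/4$. Then $\Pr(R_y>1.91)=\bp(1.6375)>0.0507$, while $\Pr(R_y^*>1.91)=\e(H(v))$ for
$$
H(v)=\bp(s(v))\quad\text{and}\quad s(v)=1.91\sqrt{1+9v/16}-\tfrac34(v-1).
$$
We claim that $H(v)\le0.0076+0.0156(v-0.7)^2$ for all $v\ge0$.
The bound exceeds one for $v\ge9$. On $[0,6]$ the function $s$ is concave and positive, so $H$ is convex.
On $[6,9]$ we have $H'\le\varphi(0)|s'(9)|\le0.213$.
Evaluating $H$ at $0$, $1$, $2$, $4$ and $6$ then shows that it lies below the broken line through
$$
(0,0.004),\ (1,0.0085),\ (2,0.021),\ (4,0.117),\ (6,0.404),\ (9,1.043).
$$
A line $\ell$ lies below our parabola if $\ell(0.7)+(\ell')^2/0.0624\le0.0076$.
For the five segments, the left side is below $0.0075$, $0.0073$, $0$, $0$ and $0.0022$ respectively.
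That proves the claim. Since $\e((v-0.7)^2)=1.09$, every weight distribution has
$\Pr(R^*_y>1.91)<0.0247$.

Now let $F=(1-\lambda/n)\dnorm(0,1)+(\lambda/n)\dunif\{-y\sqrt n,y\sqrt n\}$, where
$\lambda=\min(0.01,1/C)$, and let $n\to\infty$. Eventually $m_4/n\le\lambda$.
Eventually $\rho(F)\le0.7$ too, because
$|\e(\exp(isZ+is'Z^2))|=\tau^{-1/4}\exp(-s^2/(2\tau))$ for $\tau=1+4s'^2$.
The number of non-Gaussian observations is asymptotically Poisson with mean $\lambda$.

Given zero or one such observations, the limits in the proof of Lemma~\ref{lem:outlier} hold for the signed
statistics. They do not require bounded weights here, because the ordinary central limit theorem and
law of large numbers apply.
With no outlier, the miss probability tends to $0.05$.
With one outlier, which we may take to be positive, its limit for $B=40m-1$ is at least
$$
\Pr(R_y>1.91)\,\Pr\bigl(\dbin(B,0.0247)<m\bigr).
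$$
The second factor tends to one as $m\to\infty$, and it is absent when $B=\infty$.
So the limit is at least $0.0505$ for $B\ge B_0$, where $B_0$ does not depend on the weights. Therefore
$$
\liminf_{n\to\infty}\Pr(\mu\notin I_{\mathrm{eq}})\ge e^{-\lambda}(0.05+0.0505\lambda)>0.05,
$$
and any large enough $n$ provides the required example.\qed

\end{document}
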